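# A sample lower bound for online local discriminant analysis with linear synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Local learning rules for linear discriminant analysis, such as those of Demir and Ozmehmet, build their weight vectors as linear combinations of inputs and earlier weights. We bound the sample efficiency of all such rules whose neurons respond only to the current input and the class means. Consider two Gaussian classes in $n$ dimensions, a within-class condition number $\kappa$ above an absolute constant, and $k$ neurons with $k^2\kappa^{3/2}\le n$. In the worst case, every such rule needs $\Omega(n\sqrt\kappa)$ samples to reach 49% error, although the Bayes error is below 0.14%. Lateral computation, learning rates, synaptic memory and numerical precision are unrestricted. One neuron with momentum attains this order, while storing the scatter matrix reduces it to $O(n)$.

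*Keywords:* Linear discriminant analysis; Online local learning; Sample complexity; Lower bounds

## 1. Introduction

Linear discriminant analysis (LDA), which goes back to Fisher (1936), seeks directions in which the between-class scatter $S_b$ is large relative to the within-class scatter $S_w$. For two well-separated Gaussian classes in $\mathbb R^n$, a good direction can be computed from $O(n)$ samples, whatever the condition number $\kappa$ of $S_w$. That computation stores an $n\times n$ matrix, and neural networks offer an online alternative. Chatterjee and Roychowdhury (1997) gave a single-layer rule. Demir and Ozmehmet (2005) made it local by means of lateral connections. More recent online methods for the generalized eigenvalue problem include those of Gemp et al. (2022) and Lipshutz et al. (2023).

In this work we ask how far such rules can be improved by better learning rates, richer synapses, more neurons or other lateral circuits. We allow all of these at once, keeping two features. Synaptic updates are linear in the presynaptic input and the synaptic variables, and the $k$ neurons respond only to the current input and the class means. For large $\kappa$ and $k^2\kappa^{3/2}\le n$, the best worst-case sample complexity is then $\Theta(n\sqrt\kappa)$. One neuron attains it, so in this range further neurons and lateral connections gain at most a constant factor. The lower bound also covers non-local algorithms that keep $k$ vectors and handle them through linear combinations and inner products.

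The upper bound is essentially due to Jain et al. (2018), who raised the question of its optimality for least squares with linear storage. The lower bound is our contribution. To our knowledge, no bound of order $n\kappa^c$ with $c>0$ was known for this class of rules on Gaussian data. The span argument of Varre and Flammarion (2022) stops before $n$ samples, after which the inputs span the whole space. Sharan et al. (2019) proved that regression to accuracy $\epsilon$ with subquadratic bit memory needs $\Omega(n\log\log(1/\epsilon))$ samples, and conjectured a polynomial dependence on conditioning. Bounds of order $\sqrt\kappa$ are known for exact matrix-vector products (Nesterov, 2004; see also Dereziński et al., 2026) and for rounds of feature-partitioned optimization (Chen et al., 2017). Celentano et al. (2020) bound the error after a fixed number of passes over stored data. None of these shows that each of $\sqrt\kappa$ stages consumes $n$ fresh samples.

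Nor does our bound follow from counting the numbers that the neurons receive. If old inputs can be replayed, conjugate gradients needs only $O(n)$ samples and $O(n\sqrt\kappa)$ inner products. The networks considered here may observe polynomially more inner products than that and still fail.

Section 2 defines the rules and Section 3 proves the lower bound. Section 4 attains it, Section 5 translates it into error rates, and Section 6 concludes.

## 2. Learning algorithms

### 2.1. The problem

The labels $d_t=\pm1$ are independent and equiprobable. The inputs are $x_t=d_t\mu+z_t$, with independent $z_t\sim N(0,S_w)$. Let $\mathcal P(n,\kappa,\Delta)$ be the set of such problems with

$$\kappa^{-1}I\preceq S_w\preceq I,\qquad \mu^TS_w^{-1}\mu=\Delta^2 .$$

We measure a weight vector by

$$\rho(w)=\frac{\mu^Tw}{\Delta\sqrt{w^TS_ww}}\in[-1,1],\qquad \rho(0)=0. \tag{1}$$

Thus $\rho^2$ is the fraction of the optimal Fisher criterion that $w$ attains.

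### 2.2. Rules of width $k$

A *rule of width $k$* has internal randomness $\omega$, independent of the problem, which determines initial vectors $v_1,\dots,v_k$. It is told $\mu^T\mu$ and all $\mu^Tv_a$. At step $t$ it sees $d_t$ and forms $k$ *probes* $w_{t,1},\dots,w_{t,k}$. Each probe is a linear combination of

$$\mu,\quad v_1,\dots,v_k,\quad x_1,\dots,x_{t-1}.$$

The rule then observes the exact real numbers

$$w_{t,1}^Tx_t,\ \dots,\ w_{t,k}^Tx_t,\qquad \mu^Tx_t,\qquad x_t^Tx_t. \tag{2}$$

After $T$ steps it outputs a linear combination $w$ of $\mu$, the $v_a$ and $x_1,\dots,x_T$. All coefficients are arbitrary measurable functions of $\omega$, the labels and the numbers observed so far.

### 2.3. Algorithms covered

*Local networks.* Let each input line carry any number of synaptic variables, initialized to zero or from the $v_a$. Let these be updated linearly in one another and in the input on that line, with coefficients common to all lines. The coefficients may be any functions of the labels and of the activity of $k$ linear neurons up to that time. This is a rule of width $k$. Lateral weights, recurrent dynamics, adaptive gains, momentum and averaging only affect the coefficients.

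In particular, the definition covers rules (8), (11) and (15), (16) of Demir and Ozmehmet (2005) when the total scatter is replaced by $x_tx_t^T$, as in their Eq. (13). The columns of their matrix $M$ are multiples of $\mu$.

*Algorithms that store $k$ vectors.* Suppose an algorithm keeps $k$ vectors and replaces them at each step by linear combinations of themselves and $x_t$. By induction, the observations (2) determine all inner products among the stored vectors. Hence normalization, orthogonalization, incremental singular value decompositions and replay buffers are covered, provided that at most $k$ vectors are kept in total.

The definition excludes coordinatewise nonlinearities, such as clipping or a separate adaptive gain for each input line. For small $k$ it also excludes storing the running scatter matrices, as in Eq. (17) of Demir and Ozmehmet.

## 3. The sample complexity analysis

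Our hard problem consists of many copies of the chain quadratic of Nesterov (2004). We follow one copy, in the spirit of the cavity method (Mézard et al., 1987). To control adaptivity we reveal some of the other copies, an idea related to the decoupling argument of Montanari (2008). The chosen copy then nearly obeys a linear recursion. Its response to the class mean is essentially a polynomial of degree $O(1+T/n)$, whatever the value of $k$ in our range.

Below, $C$ and $c$ are positive absolute constants. Standard concentration inequalities can be found in Vershynin (2018).

**Theorem 1.** *Let $n,k,T\ge1$, $\kappa\ge1$ and $\Delta>0$. For every rule of width $k$ using $T$ samples, some problem in $\mathcal P(n,\kappa,\Delta)$ has*

$$E|\rho(w)|\le C\left(\frac{1+T/n}{\min\{\sqrt\kappa,\ (n/k^2)^{1/3}\}}\right)^{1/2}. \tag{3}$$

The proof occupies the rest of this section.

### 3.1. The hard problem

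Put $L=\lfloor\min\{\sqrt\kappa/2,(n/k^2)^{1/3}\}\rfloor$. Since $|\rho|\le1$, we may assume that $L$ exceeds a large absolute constant. Put $m=\lfloor n/L\rfloor$, so that $m\ge k^2L^2$ and $mL\ge n/2$.

Define the $L\times L$ tridiagonal matrix $H$ by

$$|a|_H^2=a^THa=\frac14\sum_{l=1}^L(a_l-a_{l+1})^2,\qquad a_{L+1}=0.$$

Direct calculation and Cauchy–Schwarz give

$$\frac{I}{4L^2}\preceq H\preceq I,\qquad H_{11}=\frac14,\qquad (H^{-1})_{11}=4L,\qquad \operatorname{tr}H^2\ge \frac L{16},$$

and

$$|a_1|\le2\sqrt D\,|a|_H\quad\text{if }a_l=0\text{ for all }l>D. \tag{4}$$

Let $S_w$ have $m$ diagonal blocks equal to $H$, and be the identity on the remaining $n-mL$ coordinates. Draw $u$ uniformly from the sphere of radius $\sqrt m$ in $\mathbb R^m$. Let $\mu$ be the multiple of $(u_1e_1,\dots,u_me_1,0)$ that gives the required $\Delta$. Finally, apply a uniformly random rotation of $\mathbb R^n$. It suffices to prove (3) on average over this problem. We make three reductions.

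(i) Add $\mu$ to the probes. The rule knows the inner product of $\mu$ with every vector it forms. Observing $x_t$ through (2) is therefore equivalent to observing $z_t$ in the same way. The labels become part of $\omega$, and $\mu$ may be rescaled.

(ii) Undo the rotation, which rotates the $v_a$ uniformly instead. They are then distributed as linear combinations of $\mu$ and a uniform orthonormal $k$-frame of $\mu^\perp$, with coefficients that can be included in $\omega$. The rule can build such a frame by Gram–Schmidt from $k$ preliminary inputs with law $N(0,I)$. We supply these inputs in place of the $v_a$.

(iii) Include the last $n-mL$ coordinates of all inputs in $\omega$, and delete them from the output. This does not decrease $|\rho|$. Fix $\omega$, and choose the sign of the output so that $\mu^Tw\ge0$.

Rename $T+k$ and $k+1$ as $T$ and $k$. Now $kL\le m/8$ and $k^2\le4m/L^2$. The vectors $z_0,\dots,z_T$ have blocks

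$$z_{0,i}=u_ie_1,\qquad z_{t,i}=H_t^{1/2}g_{t,i}\qquad(1\le i\le m),$$

where the $g_{t,i}$ are independent standard Gaussian vectors. Here $H_t=H^{\chi_t}$, with $\chi_t=0$ in the preliminary steps and $\chi_t=1$ afterwards.

At step $t$ the rule chooses a coefficient matrix $C_t$, forms $W_t=[z_0,\dots,z_{t-1}]C_t$, and observes $W_t^Tz_t$ and $|z_t|^2$. We treat the output as a last probe $W_{T+1}=w$, with $H_{T+1}=H$. It remains to prove

$$E\rho(w)\le C\sqrt{\frac{1+T/(mL)}{L}}. \tag{5}$$

### 3.2. Random blocks

The group $O(m)$ acts on the block index. It preserves the law of the data and leaves all observations and coefficients unchanged. We may therefore condition on the orbit of the data and regard the block index as uniformly rotated.

**Lemma 1.** *Let $m$ be large and $kL\le m/8$. Take $L\times k$ matrices $V_1,\dots,V_m$ with $\sum_iV_i^TV_i=I$, and rotate the index $i$ uniformly. For a fixed set $S$ with $|S|\ge m/4$, put $A_S=\frac m{|S|}\sum_{i\in S}V_i^TV_i$. Then $EA_S=I$ and*

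$$P\big(\|A_S-I\|>C\sqrt{k/m}+x\big)\le2e^{-cmx^2}\qquad(x\ge0).$$

*Moreover, $E\|A_S^{-1}\|^r\le C$ and $E\|V_i\|_F^{2r}\le C(k/m)^r$ for $1\le r\le8$.*

**Proof.** For a unit vector $a\in\mathbb R^k$, the sum $\sum_{i\in S}|V_ia|^2$ is a convex combination of variables $\sum_{i\in S}o_i^2$, each with $o$ uniform on the unit sphere. It has mean $|S|/m$ and sub-Gaussian deviations of scale $Cm^{-1/2}$. A $1/4$-net of at most $9^k$ points gives the tail bound. Similarly, $\|V_i\|_F^2/k$ is a convex combination of variables $o_i^2$, which gives its moments.

The $kL$ vectors in $\mathbb R^m$ formed by corresponding entries of the $V_i$ lie in a uniform subspace of dimension $\lfloor m/8\rfloor$. Represent this subspace as the range of a standard Gaussian matrix $G$, and let $G_S$ consist of the rows in $S$. Then

$$\lambda_{\min}(A_S)\ge\sigma_{\min}(G_S)^2/\|G\|^2 .$$

The inverse moments follow from the usual tail bound for $\|G\|$ and from $P(\sigma_{\min}(G_S)\le x\sqrt m)\le(Cx)^{m/8}$ (Halko et al., 2011, Proposition A.3). □

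Delete from $W_t$ each column that depends linearly on the preceding ones, and let $k_t\le k$ be the number remaining. If $w=0$, replace it by $z_0$. These operations are invariant under $O(m)$. By Lemma 1, the first $\lceil m/4\rceil$ blocks almost surely satisfy exactly the same linear relations as the whole columns. The operations can thus be carried out from those blocks alone.

### 3.3. A linear recursion for one block

Let $j_0=\lceil m/4\rceil\le j\le j_1=\lfloor m/2\rfloor$ and $m_j=m-j$. Let $\mathcal F_{j,t}$ be generated by the observations and the first $j$ blocks of the data up to time $t$, and write $\mathcal F_j=\mathcal F_{j,T}$. With $W_{t,i}$ the $i$th block of $W_t$ and $V_{t,i}=H_t^{1/2}W_{t,i}$, define

$$y_{t,j}=\sum_{i>j}V_{t,i}^Tg_{t,i},\qquad q_{t,j}=\sum_{i>j}\big(g_{t,i}^TH_tg_{t,i}-\operatorname{tr}H_t\big),$$

$$\Gamma_{t,j}=\sum_{i>j}V_{t,i}^TV_{t,i},\qquad \hat\Gamma_{t,j}=\frac{m_j}{j}\sum_{i\le j}V_{t,i}^TV_{t,i}.$$

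The new information in $\mathcal F_{j,t}$ consists of $(y_{t,j},q_{t,j})$ and the independent vectors $g_{t,1},\dots,g_{t,j}$. Given the *entire past* $z_0,\dots,z_{t-1}$, the vector $y_{t,j}$ has law $N(0,\Gamma_{t,j})$. The variable $q_{t,j}$ has variance $m_js_t$, where $s_t=2\operatorname{tr}H_t^2\in[L/8,2L]$. The matrix $\hat\Gamma_{t,j}$ is an $\mathcal F_{j,t-1}$-measurable estimate of $\Gamma_{t,j}$.

Set $\beta_t=C_t\hat\Gamma_{t,j}^{-1}y_{t,j}$. Set $\theta_t=q_{t,j}/(m_js_t)$ if this number has modulus at most $1/4$, and $\theta_t=0$ otherwise. Write $\xi_t=z_{t,j+1}$.

We compare the true joint law $P$ of $\mathcal F_j$ and $(\xi_t)_{t\le T}$ with a law $\bar P_j$ that has the same marginal on $\mathcal F_j$. Under $\bar P_j$, given $\mathcal F_j$, draw $u_{j+1}$ from its conditional law $\nu$ given only $u_1,\dots,u_j$. Then put $\xi_0=u_{j+1}e_1$ and

$$\xi_t=H_t\sum_{\tau<t}\beta_{t\tau}\xi_\tau+H_t^{1/2}(I-2\theta_tH_t)^{-1/2}\varepsilon_t, \tag{6}$$

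with new independent standard Gaussian vectors $\varepsilon_t$.

**Lemma 2.** *For some $j_0\le j<j_1$, we have $\mathrm{KL}(P\|\bar P_j)\le\delta:=CTk^2/m^2$.*

**Proof.** Let $f_{t,j}$ be the conditional density of $(y_{t,j},q_{t,j})$ given $\mathcal F_{j,t-1}$, evaluated at that pair. Put $h_{t,j}=-E\log f_{t,j}$. We take these densities in coordinates where $\hat\Gamma_{t,j_0}=I$, so that the entropies are finite by the estimates below.

Given block $j+1$, the pairs with indices $j$ and $j+1$ differ by a known translation. By Bayes' rule, the true conditional law of $(u_{j+1},g_{1,j+1},\dots,g_{T,j+1})$ given $\mathcal F_j$ has density $\prod_tf_{t,j+1}/f_{t,j}$ with respect to $\nu$ times standard Gaussian measure. Hence

$$\mathrm{KL}(P\|\bar P_j)=\sum_{t=1}^T\big(h_{t,j}-h_{t,j+1}-J_{t,j}\big), \tag{7}$$

where $J_{t,j}$ is the expected log density of the transition (6) relative to the standard Gaussian. Writing $g=g_{t,j+1}$, $V=V_{t,j+1}$ and $a=V\hat\Gamma_{t,j}^{-1}y_{t,j}$, we have

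$$J_{t,j}=E\Big[a^Tg-\tfrac12|a|^2+\theta_t(g-a)^TH_t(g-a)+\tfrac12\log\det(I-2\theta_tH_t)\Big]. \tag{8}$$

Fix $t$. When applying Lemma 1 we normalize $\sum_iV_{t,i}^TV_{t,i}=I$. The expressions estimated are unaffected by this change of basis.

*Step I (the transition term).* Drop the indices of $\Gamma$, $\hat\Gamma$, $q$ and $\theta$. Given the entire past, the first two terms of (8) have mean

$$\tfrac12\operatorname{tr}(V\Gamma^{-1}V^T)-\tfrac12\operatorname{tr}\big(V\hat\Gamma^{-1}(\Gamma-\hat\Gamma)\Gamma^{-1}(\Gamma-\hat\Gamma)\hat\Gamma^{-1}V^T\big).$$

The blocks $i>j$ are exchangeable, so the first term has expectation $Ek_t/(2m_j)$. The second has expectation $O(k^2/m^2)$ by Lemma 1 and Hölder's inequality.

The other two terms of (8) equal

$$\theta(g^TH_tg-\operatorname{tr}H_t)-\theta^2\operatorname{tr}H_t^2+\theta(a^TH_ta-2g^TH_ta)-\tfrac43\theta^3\operatorname{tr}H_t^3+O(L\theta^4).$$

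Truncation of $\theta$ has probability at most $2e^{-cm}$, by Bernstein's inequality. By Cauchy–Schwarz, we may therefore use $\theta=q/(m_js_t)$ in this expression, at a cost $O(e^{-cm})$ in expectation. The first two terms then have means $1/m_j$ and $-1/(2m_j)$. Both $E\theta^3$ and $E\theta^4$ are $O((mL)^{-2})$.

For the middle term, the covariance formula for Gaussian quadratic forms gives, conditionally on the entire past,

$$\operatorname{Cov}(q,g^TH_ta)=2\operatorname{tr}(H_t^2V\hat\Gamma^{-1}V^T),$$

$$0\le\operatorname{Cov}(q,a^TH_ta)\le2\operatorname{tr}(V\hat\Gamma^{-1}\Gamma\hat\Gamma^{-1}V^T).$$

Both have expectation $O(k/m)$, so the middle term has mean $O(k/m^2)$. Altogether,

$$J_{t,j}\ge\frac{Ek_t+1}{2m_j}-\frac{Ck^2}{m^2}. \tag{9}$$

*Step II (the entropies).* Bound $h_{t,j_0}$ above by the cross entropy with $N(0,\hat\Gamma_{t,j_0})\otimes N(0,m_{j_0}s_t)$. Bound $h_{t,j_1}$ below by conditioning on the entire past. The entropy of $y_{t,j_1}$ is then $\frac12\log\det(2\pi e\Gamma_{t,j_1})$.

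To treat $q_{t,j_1}$, diagonalize $H_t$, with eigenvalues $\lambda_l$. For each $l$, the vector $y_{t,j_1}$ depends on the corresponding $m_{j_1}$ Gaussian coordinates only through a $k$-dimensional projection. Given these projections, $q_{t,j_1}$ is a constant plus $\sum_l\lambda_lX_l$. Here the $X_l$ are independent chi-square variables with $r=m_{j_1}-k$ degrees of freedom. Each has entropy $\frac12\log(4\pi er)-O(1/r)$. By the entropy power inequality, the entropy of $q_{t,j_1}$ given $y_{t,j_1}$ and the entire past is at least

$$\tfrac12\log(2\pi e\,m_{j_1}s_t)-Ck/m.$$

Let $A,B,B'$ be the matrices of Lemma 1 for the sets $\{i\le j_0\}$, $\{i>j_0\}$ and $\{i>j_1\}$. We obtain

$$h_{t,j_0}-h_{t,j_1}\le\frac{Ek_t+1}{2}\log\frac{m_{j_0}}{m_{j_1}}+\frac12E\big[\log\det A-\log\det B'+\operatorname{tr}(A^{-1}B-I)\big]+\frac{Ck}m. \tag{10}$$

The expectation of the bracket is at most $Ck^2/m$. Indeed, $E\log\det A\le0$ and $-\log\det B'\le\operatorname{tr}(B'^{-1}-I)$. For $X=A$ or $B'$, whose conditional mean is $I$,

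$$E\operatorname{tr}(X^{-1}-I)=E\operatorname{tr}\big((X-I)^2X^{-1}\big)\le Ck^2/m .$$

Finally, $A^{-1}B-I=(A^{-1}-I)(B-I)+(A^{-1}-I)+(B-I)$, and the product has expected trace $O(k^2/m)$.

*Step III (summation).* Sum (7) over $j_0\le j<j_1$. The entropies telescope. Since $\sum_j1/m_j\ge\log(m_{j_0}/m_{j_1})-C/m$, the leading terms of (9) and (10) cancel. The sum is at most $CTk^2/m$, and it has at least $m/5$ terms. □

Fix this $j$, and omit it from $\bar P$, $\Gamma_t$, $\hat\Gamma_t$ and $y_t$. We may assume $\delta\le1$, since otherwise (5) is trivial. Lemma 2 gives $\int(\sqrt{dP}-\sqrt{d\bar P})^2\le\delta$. Hence, for every event $\mathcal B$ and random variable $X$,

$$\big|\sqrt{P(\mathcal B)}-\sqrt{\bar P(\mathcal B)}\big|\le\sqrt\delta,\qquad |E_PX-E_{\bar P}X|\le\sqrt{2\delta\,(E_PX^2+E_{\bar P}X^2)}. \tag{11}$$

### 3.4. The degree of the response

Let $\bar E$ denote expectation under (6) with $\mathcal F_j$ frozen. For random vectors $\xi$ in $\mathbb C^L$, use the Hilbert norm $\|\xi\|^2=\bar E\,\xi^*H\xi$. Let $Q_t$ be the Gram matrix of $\xi_0,\dots,\xi_t$ in this norm. It is $\mathcal F_{j,t}$-measurable.

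Put $\sigma^2=\bar Eu_{j+1}^2\in(0,2]$. Under $\nu$, the variable $u_{j+1}$ is a coordinate of a uniform point on a sphere, so $\bar Eu_{j+1}^4\le3\sigma^4$. Every real linear combination $\xi$ of the $\xi_t$ is $u_{j+1}$ times a fixed vector, plus an independent centered Gaussian vector. Consequently,

$$\bar E|\xi|_H^4\le3\|\xi\|^4. \tag{12}$$

Consider the two conditions

$$\Gamma_t\preceq2\hat\Gamma_t,\qquad m_jC_t^TQ_{t-1}C_t\preceq96\,\hat\Gamma_t. \tag{13}$$

Both are determined by the entire past at step $t$. Let $\mathcal G\in\mathcal F_j$ be the event that the second holds for all $t\le T+1$. Let $\mathcal A\subseteq\mathcal G$ be the event that both do.

**Lemma 3.** *$P(\mathcal A^c)\le C\delta$.*

**Proof.** By Lemma 1, the first condition fails at some step with probability $\eta\le CTe^{-cm}\le C\delta$.

On $\mathcal G^c$, choose $\mathcal F_j$-measurably a time $t$ and a real vector $x$ witnessing failure of the second condition. Let $\mathcal B$ be the part of $\mathcal G^c$ on which

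$$m_j|W_{t,j+1}x|_H^2>48\,x^T\hat\Gamma_tx .$$

By (12) and the Paley–Zygmund inequality, $\bar P(\mathcal B)\ge P(\mathcal G^c)/12$.

Under the true law, the blocks $i>j$ are exchangeable given $\mathcal F_j$, and $\sum_{i>j}|W_{t,i}x|_H^2\le x^T\Gamma_tx$. When $\Gamma_t\preceq2\hat\Gamma_t$, at most a fraction $1/24$ of these blocks can exceed the threshold. Thus $P(\mathcal B)\le P(\mathcal G^c)/24+\eta$. The first inequality in (11) now gives $P(\mathcal G^c)\le C\delta$. □

**Lemma 4.** *There is an $\mathcal F_j$-measurable integer $D\ge1$, with $E[D\,1_{\mathcal A}]\le C(1+T/(mL))$, such that every real linear combination $\xi$ of $\xi_0,\dots,\xi_T$ satisfies*

$$\big|\bar E[u_{j+1}e_1^T\xi]\big|\le8\sqrt D\,\|\xi\|.$$

**Proof.** Define polynomials by $p_0=1$ and $p_t(\zeta)=\zeta^{\chi_t}\sum_{\tau<t}\beta_{t\tau}p_\tau(\zeta)$. By (6),

$$\bar E[\xi_t\mid u_{j+1}]=u_{j+1}\,p_t(H)e_1 .$$

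Fix $\zeta\in\mathbb C$ with $|\zeta|=2$. Each $\xi_t$ with $t\ge1$ contains fresh noise, so the $\xi_t$ are linearly independent. We can therefore define a linear functional by $\phi(\xi_t)=p_t(\zeta)$. Let $K_t(\zeta)$ be its squared norm on the complex span of $\xi_0,\dots,\xi_t$. Then $K_0=4/\sigma^2$.

Let $\Pi$ be the orthogonal projection onto the span of $\xi_0,\dots,\xi_{t-1}$, and put $b_t=\sum_{\tau<t}\beta_{t\tau}\xi_\tau$. We have

$$K_t-K_{t-1}=\frac{|\phi(\xi_t-\Pi\xi_t)|^2}{\|\xi_t-\Pi\xi_t\|^2}.$$

The fresh noise makes the denominator at least $\frac23\operatorname{tr}H^2\ge L/24$. The numerator is $|\psi(b_t)|^2$, where

$$\psi(b)=\zeta^{\chi_t}\phi(b)-\phi(\Pi H_tb).$$

The functional $\psi$ is determined before step $t$. Multiplication by $H_t$ is a contraction, so $\|\psi\|^2\le9K_{t-1}$.

Given the entire past, $\hat\Gamma_t^{-1}y_t$ is centered with covariance $\hat\Gamma_t^{-1}\Gamma_t\hat\Gamma_t^{-1}$. When (13) holds, this covariance is at most $2\hat\Gamma_t^{-1}$, and

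$$E\big[|\psi(b_t)|^2\mid\text{entire past}\big]\le2\sup_{x\ne0}\frac{\big|\psi\big(\sum_\tau(C_tx)_\tau\xi_\tau\big)\big|^2}{x^*\hat\Gamma_tx}\le\frac{C K_{t-1}}{m}.$$

No factor $k$ appears, because only one linear functional of the $k$ outputs matters. As long as (13) holds, $K_t$ grows in conditional mean by a factor of at most $1+C/(mL)$ per step. Let $\Lambda\ge1$ be the average of $\sigma^2K_T(\zeta)/4$ over the circle $|\zeta|=2$. Then

$$E[\Lambda1_{\mathcal A}]\le e^{CT/(mL)}.$$

Take $D=\lceil\log_4\Lambda\rceil+2$. Jensen's inequality gives the stated bound on $E[D1_{\mathcal A}]$.

Now let $\xi=\sum_tc_t\xi_t$ and $R(\zeta)=\sum_tc_tp_t(\zeta)=\sum_dr_d\zeta^d$. Parseval's identity gives $\sum_d4^dr_d^2\le4\Lambda\|\xi\|^2/\sigma^2$. By Cauchy–Schwarz, $\sum_{d\ge D}|r_d|\le\|\xi\|/\sigma$.

Since $H$ is tridiagonal, $R(H)e_1=a+a'$, where $a$ is supported on the first $D$ coordinates and $|a'|\le\|\xi\|/\sigma$. Conditioning on $u_{j+1}$ shows that $\sigma|R(H)e_1|_H\le\|\xi\|$. Hence $|a|_H\le2\|\xi\|/\sigma$, and (4) gives

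$$\big|\bar E[u_{j+1}e_1^T\xi]\big|=\sigma^2|a_1+a_1'|\le\sigma(4\sqrt D+1)\|\xi\|\le8\sqrt D\,\|\xi\|.\qquad\square$$

### 3.5. Completion of the proof

Let $w_i$ be the blocks of the output, and put

$$N^2=\frac1m\sum_{i\le m}|w_i|_H^2,\qquad \hat N^2=\frac1j\sum_{i\le j}|w_i|_H^2,\qquad Y=\frac{u_{j+1}\,e_1^Tw_{j+1}}{2\sqrt L\,\hat N}.$$

Exchangeability gives $E[Y\hat N/N]=E\rho(w)$. By (4), $|Y|\le|u_{j+1}|\,|w_{j+1}|_H/\hat N$. Lemma 1, applied to the single column $w$, therefore yields

$$|EY-E\rho(w)|\le Cm^{-1/2},\qquad EY^2\le C.$$

On $\mathcal G$, the second condition of (13) at time $T+1$ says that $\|w_{j+1}\|^2\le96\hat N^2$. On that event, (12) gives $\bar EY^2\le C$, and Lemma 4 gives $|\bar EY|\le C\sqrt{D/L}$.

Apply (11) to $Y1_{\mathcal G}$. Use Lemma 3 and the second moment bounds to discard $\mathcal G^c$ and $\mathcal G\setminus\mathcal A$. This gives

$$E\rho(w)\le C\sqrt{\frac{E[D1_{\mathcal A}]}{L}}+C\sqrt\delta+\frac C{\sqrt m}.$$

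Since $\delta\le CT/(mL^2)$ and $m\ge L$, we obtain (5), and hence Theorem 1. □

## 4. An algorithm attaining the bound

The next result is a mini-batch version of known accelerated least-squares methods (Flammarion and Bach, 2015; Jain et al., 2018). We include a proof to show that no logarithmic gap remains.

Put $h=1/(1+\Delta^2)$, $\alpha=\sqrt{h/\kappa}$ and $\gamma=(1-\alpha)/(1+\alpha)$. Start from $w_0=v_0=0$. Using a fresh batch of $B$ samples in round $r$, set

$$w_{r+1}=v_r+\frac hB\sum_{t\in\text{batch }r}(d_t-v_r^Tx_t)\,x_t,\qquad v_{r+1}=w_{r+1}+\gamma(w_{r+1}-w_r). \tag{14}$$

The sum can be accumulated one sample at a time. This is a local rule with one neuron and three variables per synapse. It uses neither $\mu$ nor $|x_t|^2$.

**Theorem 2.** *For $\Delta>0$ and $0<\epsilon<1$, rule (14) with a suitable batch size reaches $E\rho(w)\ge1-\epsilon$ on every problem in $\mathcal P(n,\kappa,\Delta)$, using at most $C(\Delta,\epsilon)\,n\sqrt\kappa$ samples.*

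**Proof.** Let $S=S_w+\mu\mu^T$ and $w^*=S^{-1}\mu$. Then $\kappa^{-1}I\preceq S\preceq h^{-1}I$, and

$$f(w):=E(d-w^Tx)^2=h+|w-w^*|_S^2 .$$

The mean $\bar w_r=Ew_r$ follows Nesterov's constant-momentum method. It therefore satisfies $|\bar w_r-w^*|_S^2\le2(1-\alpha)^r$ (Nesterov, 2004, Theorem 2.2.3). By Cauchy–Schwarz and Gaussian fourth moments, the batch average in (14) has conditional covariance at most $3f(v_r)S/B$.

Along an eigenvector of $S$ with eigenvalue $\lambda$, the difference $w_r-\bar w_r$ is a stable second-order autoregression driven by martingale differences. Its coefficients are $a=(1+\gamma)(1-h\lambda)$ and $-b$, where $b=\gamma(1-h\lambda)$. The sum of its squared impulse responses is

$$\frac{1+b}{(1-b)(1+b-a)(1+b+a)}\le\frac1{(h\lambda)^2},$$

because $1+b-a=h\lambda\le1-b$. Summing over eigenvectors gives

$$E|w_r-\bar w_r|_S^2\le\frac{3n}B\max_{i<r}Ef(v_i).$$

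Take $0<\eta\le1$ and $B=\lceil84n/\eta\rceil$. By induction the left side is at most $\eta$, since the earlier bounds give $Ef(v_i)\le1+18+9\eta\le28$. After $\lceil\alpha^{-1}\log(2/\eta)\rceil$ rounds, we have $Ef(w)-h\le2\eta$.

If $\rho(w)\ge0$, minimizing $f$ over multiples of $w$ gives $f(w)\ge1/(1+\Delta^2\rho(w)^2)$. Otherwise $f(w)\ge1$. In both cases,

$$1-\rho(w)\le\frac{2(f(w)-h)}{h^2\Delta^2}.$$

Choose $\eta=\epsilon h^2\Delta^2/4$. □

## 5. Application to classification

The classifier $\operatorname{sign}(w^Tx)$ has error $\Phi(-\Delta\rho(w))$, where $\Phi$ is the standard normal distribution function. Take $\Delta=3$, so that the Bayes error is below 0.14%.

**Corollary.** *There are absolute constants $\kappa_0,c,C$ such that the following hold on $\mathcal P(n,\kappa,3)$ whenever $\kappa\ge\kappa_0$ and $k^2\kappa^{3/2}\le n$.*

*(i) Every rule of width $k$ using at most $cn\sqrt\kappa$ samples has expected error above 49% on some problem.*

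*(ii) Rule (14) has expected error below 1% on every problem, using at most $Cn\sqrt\kappa$ samples.*

*(iii) LDA computed from the sample mean and the sample scatter matrix has expected error below 1% on every problem, using at most $Cn$ samples.*

**Proof.** Parts (i) and (ii) follow from Theorems 1 and 2, because $\Phi$ is Lipschitz. Part (iii) is classical. The error of sample LDA is invariant under invertible linear maps, so we may take $S_w=I$. With probability $1-O(e^{-n})$, the sample mean of $d_tx_t$ and its sample covariance are then within $O(\sqrt{n/T})$ of $\mu$ and $I$. □

For example, at $\kappa=n^{1/3}$, the best rule with $n^{1/4}$ laterally connected neurons needs $\Theta(n^{7/6})$ samples, as does the best rule with one neuron. At $\kappa=n^{2/3}$, a single neuron needs $\Theta(n^{4/3})$.

## 6. Conclusion

For two Gaussian classes, large $\kappa$ and $k^2\kappa^{3/2}\le n$, the worst-case sample complexity of rules of width $k$ is $\Theta(n\sqrt\kappa)$. This limits every improvement of the sample-by-sample rules of Demir and Ozmehmet that keeps synapses linear and neurons driven by the current input. It also shows that, in this range, replacing the stored scatter matrices by $k$ vectors, handled through linear combinations and inner products, costs a factor of order $\sqrt\kappa$ in samples. We have not settled whether the bound persists for widths between $\sqrt n\,\kappa^{-3/4}$ and $n$, or for coordinatewise nonlinear synapses.
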